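\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\p}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\GAP}{\mathtt{GAP}}
\newcommand{\SV}{\mathtt{SV}}
\newcommand{\CP}{\mathtt{CP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ASP}{\textup{(A$_{\mathrm{SP}}$)}}
\newcommand{\Mom}[1]{\textup{(M$_{#1}$)}}
\newcommand{\Gro}[1]{\textup{(G$_{#1}$)}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{Optimal Sample-Size Growth for Sequential Sampling\\
with Variance Reduction in Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

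\begin{abstract}
\noindent
This paper determines how fast sample sizes must grow when sequential sampling for stochastic programs uses Latin Hypercube Sampling (LHS), Antithetic Variates (AV), or independent observations. Park, Stockbridge and Bayraksan proved asymptotic validity for bounded costs with growth of order $\ln^2k$ in the iteration number $k$. For LHS they needed a structural condition such as monotonicity, or else superlinear growth. We remove both the structural condition and boundedness. For validity uniformly over candidate solutions, with a new sample at each iteration, growth of order $\ln k$ is necessary and sufficient under an exponential moment, and growth of order $k^{1/(r-1)}$ under a moment of order $r>1$. When the tolerance margin shrinks with the sampling error, we also find the best constant and the exact worst-case saving that LHS obtains from the additive part of the cost. Finally, averaging many small replications is shown to keep the logarithmic schedule, with the same constant, under a second moment alone.
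\end{abstract}

\section{Introduction}

The problem studied in this paper is
\begin{equation}\tag{SP}
z^*=\min_{x\in X}\E\big[f(x,\tilde\xi)\big],
\end{equation}
where $X\subset\mathbb{R}^{d_x}$, the cost $f$ is a real-valued Borel function, and the law of the random vector $\tilde\xi$ is the same for all $x$. We write $X^*$ for the set of optimal solutions and $\G_x=\E[f(x,\tilde\xi)]-z^*$ for the optimality gap of $x$.

A sequential sampling procedure receives candidate solutions $x_1,x_2,\ldots$ from some optimization method. At iteration $k$ it estimates $\G_{x_k}$ by solving a Sample Average Approximation (SAA) of (SP). Once the estimate is small, it returns the candidate and a confidence interval for its gap. Each iteration is a further opportunity to accept a poor candidate, and the procedure compensates by increasing the sample size. The rate of this increase governs the cost of a long run. We ask for the slowest rate that is safe, and for the effect of AV and LHS on that rate.

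\subsection{Related Literature}

Sample-size schedules that control the accumulated error of such tests go back to \citet{M98}. The procedure considered here is that of \citet{BM11}, and its estimators come from \citet{MMW99} and \citet{BM06}. For independent and identically distributed (IID) sampling, \citet{BM11} use growth of order $\ln^2k$ under a moment generating function condition, and of order $k^{2q/r}$, $q>1$, under a moment of even order $r$. \citet{BP12} study fixed-width rules, and \citet{PS21} combine sequential stopping with adaptive SAA.

The closest work is \citet{PSB20}, which extends the procedure to AV and LHS. Theorem~1 there proves finite stopping and asymptotic validity for bounded $f$ with growth $\ln^2k$. For LHS it assumes, as condition (A2), that the moment generating function of an LHS sum is at most that of an IID sum. This holds for additive and for componentwise monotone functions \citep{DH12}. Without (A2), their Theorem~2 needs a tolerance margin larger than the range of the non-additive part of $f$, and their Theorem~3 needs growth $k^q$ with $q>1$.

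We use several results from probability. The variance and central limit theory of LHS is due to \citet{S87} and \citet{O92,O97}; see also \citet{L96}, which includes rates in the strong law. Our exponential bounds follow by a standard tensorization from the permanent inequality of \citet{BC24}, which sharpens one of \citet{CLL06}. The truncation argument for heavy tails is that of \citet{FN71}, and the exponent $1/(r-1)$ reflects the single-large-observation effect behind the theorem of \citet{BK65}.

\subsection{Contributions}

Theorem~\ref{thm:main} gives a necessary and sufficient growth condition for each moment class. It is the same for IID, AV and LHS, and it involves no structural condition on $f$. Table~\ref{tb} compares it with the earlier rates.

\begin{table}[ht]
\centering
\caption{Order of sample-size growth for an arbitrary fixed tolerance margin ($q>1$)}\label{tb}
\small
\begin{tabular}{lccc}\toprule
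Condition on the cost & \multicolumn{2}{c}{\citet{PSB20}} & Theorem~\ref{thm:main}\\
 & AV & LHS & AV and LHS\\\midrule
bounded, with (A2) & $\ln^2k$ & $\ln^2k$ & $\ln k$\\
bounded & $\ln^2k$ & $k^q$ & $\ln k$ (optimal)\\
exponential moment & $k^q$ & not covered & $\ln k$ (optimal)\\
moment of order $r\ge2$ & $k^q$ & not covered & $k^{1/(r-1)}$ (optimal)\\
moment of order $1<r<2$ & not covered & not covered & $k^{1/(r-1)}$ (optimal)\\\bottomrule
\end{tabular}
\end{table}

With a fixed margin, as in the earlier theorems, the limiting coverage turns out to be one, so the nominal level plays no role. Theorem~\ref{thm:const} treats the more demanding regime in which the margin shrinks with the sampling error. It finds the exact condition for level $1-\alpha$. It also shows that if at most a fraction $\varrho^2$ of the relevant variance is non-additive, then the LHS sample sizes may be multiplied by $\varrho^2$, and in general by nothing smaller. The schedules of \citet{PSB20} are the same for LHS as for IID.

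Two changes to the procedure avoid the lower bounds. Theorem~\ref{thm:many} uses many small replications to obtain the logarithmic schedule under a second moment. Theorem~\ref{thm:none} shows that, with a fixed margin, keeping each sample until the size doubles removes every requirement on the rate.

\subsection{Organization}

Section~\ref{sec:back} describes the estimators and the stopping rule, and Section~\ref{sec:vr} gives the assumptions and sampling schemes. The results are stated and proved in Section~\ref{sec:the}. Section~\ref{sec:rec} turns them into schedules, and Section~\ref{sec:con} concludes.

\section{Background on Sequential Sampling}\label{sec:back}

We take $\tilde\xi=Q(\tilde u)$, where $Q$ is Borel and $\tilde u$ is uniform on $(0,1)^d$. For independent components, $Q$ is the inverse transform. Let $P$ be Lebesgue measure on the cube. For a function $Z$ we write $PZ$, $\sd(Z)$ and $\|Z\|_p$ for its mean, standard deviation and $L^p$ norm under $P$, and $\|Z\|=\|Z\|_2$. For IID sampling put $g_x(u)=f(x,Q(u))$.

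\subsection{Solution Quality Assessment}

A sample of size $m=b\ell$ consists of $b$ independent \emph{blocks}, each with $\ell\ge2$ uniformly distributed points of the cube. Let $P^j$ denote the average over block $j$, and $P_m$ the average over the sample. Let $\hat x_j$ be a minimizer of $P^jg_x$ over $X$, chosen as a measurable function of the block. Put
\[
\GAP^j(x)=P^j(g_x-g_{\hat x_j})\ge0,
\]
and let $\SV^j(x)$ be the sample variance, with divisor $\ell-1$, of $g_x-g_{\hat x_j}$ in block $j$. The estimators $\GAP(x)$ and $\SV(x)$ are the averages of these quantities over the blocks. The Single Replication Procedure (SRP) has $b=1$, and the Averaged Two-Replication Procedure (A2RP) has $b=2$.

\subsection{Sequential Sampling Procedure}

A subscript $k$ refers to the sample of iteration $k$, which has deterministic size $m_k$ and block size $\ell_k$. Given $h>h'>0$ and $\eps>\eps'>0$, the procedure stops at
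\begin{equation}\label{eq:T}
T=\inf\big\{k\ge1:\ \GAP_k(x_k)\le h'\sqrt{\SV_k(x_k)}+\eps'\big\}
\end{equation}
and reports the interval $[0,h\sqrt{\SV_T(x_T)}+\eps]$. The stop is \emph{false} if this interval misses $\G_{x_T}$. We call $\eps-\eps'$ the \emph{margin}. Throughout, $h'$ and $\eps'$ are fixed and $\Delta=h-h'\downarrow0$.

A \emph{schedule} is a sequence $0<a_1\le a_2\le\cdots$ that does not depend on $h$. It prescribes
\begin{equation}\label{eq:size}
m_k\ge a_k/\Delta^2 .
\end{equation}
The sizes are \emph{minimal} if each $m_k$ is the least permitted size satisfying \eqref{eq:size}. For SRP and A2RP this gives $m_k\le a_k/\Delta^2+4$. Theorem~1 of \citet{PSB20} uses $a_k=c_p+2p\ln^2k$, with positive constants $p$ and $c_p$.

\section{Sequential Sampling with Variance Reduction}\label{sec:vr}

\subsection{Problem Class and Assumptions}

Let $F=\sup_{x\in X}|f(x,\tilde\xi)|$. The following is assumed throughout.
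\begin{description}
\item[\ASP] $X$ is nonempty and compact, and $\E F<\infty$. With probability one (w.p.1), $f(\cdot,\tilde\xi)$ is lower semicontinuous. For each $x\in X$, it is continuous at $x$ w.p.1.
\end{description}
The last null set may depend on $x$, so the cost may have jumps at random locations. For $1<r\le\infty$ we pair a moment condition with a growth condition.
\begin{description}
\item[\Mom{r}] If $r<\infty$, then $\E F^r<\infty$. If $r=\infty$, then $\E e^{\theta F}<\infty$ for some $\theta>0$.
\item[\Gro{r}] There is $c_0>0$ such that, for all $k$, $a_k\ge c_0k^{1/(r-1)}$ if $r<\infty$, and $a_k\ge c_0\ln(k+1)$ if $r=\infty$.
\end{description}
We regard candidates and samples as defined for all $k$, including $k>T$. The usual assumption on the candidates is
\begin{description}
\item[\textup{(A1)}] W.p.1, some subsequence of $(x_k)$ converges to a point of $X^*$.
\end{description}
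A candidate sequence is \emph{admissible} if it satisfies (A1) and the $k$th sample is independent of the collection formed by $x_1,\ldots,x_k$ and the earlier samples. Our measure of validity is the limiting coverage probability
\[
\CP=\liminf_{h\downarrow h'}\ \inf_{(x_k)\text{ admissible}}\
\p{T<\infty,\ \G_{x_T}\le h\sqrt{\SV_T(x_T)}+\eps}.
\]
The bound $\CP\ge1-\alpha$ implies asymptotic validity in the sense of \citet{PSB20}. It also covers candidates that change with $h$. This occurs whenever $x_k$ is obtained from an SAA whose size is tied to $m_k$, as in the experiments of that paper.

\subsection{Sequential Sampling with AV}

For AV, the points are independent and
\[
g_x(u)=\tfrac12\big[f(x,Q(u))+f(x,Q(\one-u))\big].
\]
Thus $m$ counts antithetic pairs, and the number of observations is $2m$.

\subsection{Sequential Sampling with LHS}

For LHS, $g_x(u)=f(x,Q(u))$ and each block is a Latin hypercube. Coordinate $i$ of point $l$ is $(\pi_i(l)-v_{il})/\ell$. Here the $\pi_i$ are uniform permutations of $\{1,\ldots,\ell\}$, the $v_{il}$ are uniform on $(0,1)$, and all of them are independent.

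\section{Theoretical Analysis}\label{sec:the}

Unless a scheme is named, each statement applies to IID, AV and LHS. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $h$, $k$, the sample size or the candidates.

\subsection{Preliminaries}

Let $\Z=\{g_y-g_x:x,y\in X\}$ and $H=2\sup_x|g_x|$. Then $|Z|\le H$ for $Z\in\Z$, and $H$ inherits the moment conditions on $F$. By dominated convergence, $x\mapsto g_x$ is continuous into $L^1$, and into $L^2$ if $PH^2<\infty$. In particular $\G_x$ is continuous and $X^*$ is nonempty and compact.

Put $U^j=\sup_{Z\in\Z}|(P^j-P)Z|$, and let $U_k$ be the average of the $U^j$ at iteration $k$. Since $\GAP^j(x)=\max_yP^j(g_x-g_y)$ and $\G_x=\max_yP(g_x-g_y)$,
\begin{equation}\label{eq:basic}
|\GAP^j(x)-\G_x|\le U^j,\qquad
\G_x-\GAP^j(x)\le(P^j-P)(g_y-g_x)\quad(y\in X^*).
\end{equation}
By \eqref{eq:T}, a false stop at iteration $k$ implies
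\begin{equation}\label{eq:false}
\G_{x_k}-\GAP_k(x_k)>\Delta\sqrt{\SV_k(x_k)}+\eps-\eps'.
\end{equation}

Condition (A2) can fail for bounded functions. Consider
\begin{equation}\label{eq:R}
R(u)=\sgn(u_1-\tfrac12)\sgn(u_2-\tfrac12).
\end{equation}
The two points of a Latin hypercube of size two have the same value of $R$, and $\cosh2\theta>\cosh^2\theta$ for $\theta\neq0$. A slightly weaker comparison always holds. Let
\[
p_\ell=\frac{\ell\ln\ell}{\ln(\ell!)},\qquad\text{so that } 1\le p_\ell\le2\text{ and }p_\ell\to1 .
\]
Corollary~1.14 of \citet{BC24} shows that the permanent of a nonnegative $\ell\times\ell$ matrix $(A_{li})$ is at most $\prod_l(\sum_iA_{li}^{p_\ell})^{1/p_\ell}$.

\begin{lem}\label{lem:chernoff}
For every measurable $Z$, $\theta\ge0$, $t\in\mathbb R$ and $p\ge p_\ell$,
\[
\p{P_mZ\ge t}\le\big(e^{-\theta t}Pe^{\theta Z}\big)^{m/p}.
\]
In particular, if $|Z|\le L$ and $t>0$, then
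\begin{equation}\label{eq:hoeff}
\p{(P_m-P)Z\ge t}\le e^{-mt^2/(4L^2)}.
\end{equation}
\end{lem}

\begin{proof}
We claim that the points $u^1,\ldots,u^\ell$ of a block satisfy
\begin{equation}\label{eq:prod}
\E\prod_l\phi_l(u^l)\le\prod_l\|\phi_l\|_{p}\qquad\text{for all }\phi_l\ge0.
\end{equation}
This is clear for independent points. For LHS it suffices to take $p=p_\ell$. If $d=1$, let $A_{li}$ be the average of $\phi_l$ over stratum $i$. The left side of \eqref{eq:prod} is the permanent of $A$ divided by $\ell!=\ell^{\ell/p}$. It is therefore at most $\prod_l(\ell^{-1}\sum_iA_{li}^p)^{1/p}$, and Jensen's inequality gives \eqref{eq:prod}. If $d>1$, condition on the first $d-1$ coordinates of all points and apply the case $d=1$ to the last coordinate. This replaces $\phi_l$ by $(\int_0^1\phi_l^p\,du_d)^{1/p}$, which has the same $L^p$ norm. The claim follows by induction.

Now take $\phi_l=e^{\theta Z/p}$, multiply over the blocks, and use Markov's inequality. For \eqref{eq:hoeff}, take $p=2$ and use Hoeffding's lemma, $Pe^{\theta(Z-PZ)}\le e^{\theta^2L^2/2}$.
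\end{proof}

\begin{lem}\label{lem:tails}
\textup{(a)} Let $1<s\le2$, $PH^s<\infty$, $|Z|\le H$, $t>0$, $N>0$ and $\zeta=mt/(2N)$. Then
\[
\p{(P_m-P)Z\ge t}\le mP(H>\zeta)+\Big(\frac{e\,PH^s}{t\,\zeta^{s-1}}\Big)^{N}.
\]
\textup{(b)} Suppose \Mom{r}, \Gro{r} and \eqref{eq:size} hold. For each fixed $t>0$,
\[
\lim_{\Delta\downarrow0}\ \sum_{k\ge1}\ \sup_{|Z|\le H}\p{(P_{m_k}-P)Z\ge t}=0 .
\]
\end{lem}

\begin{proof}
(a) Let $Z'=Z\one\{H\le\zeta\}$ and $w=\zeta^{2-s}PH^s$; we may assume $w>0$. Then $PZ'^2\le w$ and $PZ'-PZ\le w/\zeta$. For $z\le\zeta$ we have $e^{\theta z}\le1+\theta z+z^2(e^{\theta\zeta}-1-\theta\zeta)/\zeta^2$. Hence
\[
\ln Pe^{\theta(Z'-PZ)}\le w(e^{\theta\zeta}-1)/\zeta^2 .
\]
Apply Lemma~\ref{lem:chernoff} with $p=2$ and $e^{\theta\zeta}=1+t\zeta/w$. It gives $\p{P_mZ'\ge PZ+t}\le(ew/(t\zeta))^{mt/(2\zeta)}$, which is the second term. The first term bounds the probability that $Z\ne Z'$ at some sample point.

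(b) If $r=\infty$, then $\ln Pe^{\theta(Z-PZ)}\le C\theta^2$ for small $\theta$, uniformly in $|Z|\le H$. By Lemma~\ref{lem:chernoff}, the $k$th term is at most $e^{-cm_k}\le(k+1)^{-cc_0/\Delta^2}$, and the sum tends to zero.

If $r<\infty$, then at most $(z\Delta^2/c_0)^{r-1}$ indices $k$ have $m_k<z$. Taking $z=H/\lambda$ with $\lambda>0$ and integrating, we obtain
\begin{equation}\label{eq:count}
\sum_km_kP(H>\lambda m_k)\le
c_0^{1-r}\Delta^{2r-2}\lambda^{-r}\,P\big[H^r\one\{H>\lambda a_1/\Delta^2\}\big].
\end{equation}
Use (a) with $s=\min\{r,2\}$ and $N=r/(s-1)$. The first terms have sum $o(1)$ by \eqref{eq:count}. The second terms are at most $Cm_k^{-r}\le C\Delta^{2r}k^{-r/(r-1)}$, so their sum is also $o(1)$.
\end{proof}

Write $[z]_L$ for the projection of $z$ onto $[-L,L]$, and let $H_L=(H-L)_+$. For $Z\in\Z$ we have $|Z-[Z]_L|\le H_L$, so
\begin{equation}\label{eq:clip}
U^j\le\sup_{Z\in\Z}|(P^j-P)[Z]_L|+P^jH_L+PH_L .
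\end{equation}

\begin{lem}\label{lem:unif}
For all $L,\gamma>0$ there are $c,C$ such that, for $i=1,2$,
\[
\p{\sup_{Z\in\Z}\big|(P^j-P)([Z]_L)^i\big|>\gamma}\le Ce^{-c\ell}.
\]
Moreover, $\E U^j\to0$ as $\ell\to\infty$.
\end{lem}

\begin{proof}
Fix a point of $X^2$. The infimum $\phi^-$ and the supremum $\phi^+$ of $([g_y-g_x]_L)^i$ over $(x,y)$ in a ball around that point are bounded Lebesgue measurable functions. By \ASP\ and dominated convergence, $P(\phi^+-\phi^-)\le\gamma/2$ if the ball is small. Cover $X^2$ by finitely many such balls, and apply \eqref{eq:hoeff} to each $\phi^+$ and $-\phi^-$ with $t=\gamma/2$. This proves the first assertion. With \eqref{eq:clip} it gives $\limsup_\ell\E U^j\le2PH_L$, and we let $L\to\infty$.
\end{proof}

\subsection{Finite Stopping and Asymptotic Validity under Optimal Growth}

The first theorem concerns the procedure of \citet{PSB20} with its estimators, stopping rule and interval unchanged.

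\begin{thm}\label{thm:main}
Fix $h'>0$, $\eps>\eps'>0$ and $1<r\le\infty$. Consider SRP or A2RP with IID, AV or LHS, and sample sizes satisfying \eqref{eq:size}.
\begin{enumerate}
\item[(i)] If $a_k\to\infty$, then $\p{T<\infty}=1$ for every $h>h'$ and every admissible sequence.
\item[(ii)] If \Gro{r} holds, then $\CP=1$ for every problem satisfying \Mom{r}.
\item[(iii)] If \Gro{r} fails and the sizes are minimal, then $\CP=0$ for some problem satisfying \Mom{r}. Its cost is continuous in $x$, and is bounded if $r=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By (A1), $\nu_i=\min\{k\ge i:\G_{x_k}\le\eps'/2\}$ is finite w.p.1. If $U_{\nu_i}\le\eps'/2$, then $T\le\nu_i$ by \eqref{eq:basic}. The event $\{\nu_i=k\}$ is independent of the $k$th sample. Therefore
\begin{equation}\label{eq:stop}
\p{T=\infty}\le\sup_{k\ge i}\p{U_k>\eps'/2},
\end{equation}
and the right side tends to zero as $i\to\infty$ by Lemma~\ref{lem:unif}.

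(ii) Use \eqref{eq:basic} and \eqref{eq:false}, and condition on $x_k$. This gives
\begin{equation}\label{eq:union}
\p{\text{false stop}}\le\sum_k\sup_{Z\in\Z}\p{(P_{m_k}-P)Z\ge\eps-\eps'}.
\end{equation}
The bound does not involve the candidates, and it tends to zero by Lemma~\ref{lem:tails}(b).

(iii) The examples use only an upper bound $\eps\le\bar\eps$. In both, $Q$ is the identity and the cost is invariant under $u\mapsto\one-u$, so $g_x=f(x,\cdot)$ for all three schemes. With $R$ from \eqref{eq:R}, let $R_j=P^jR$. The sample variance of $R$ in block $j$ is $(1-R_j^2)\ell/(\ell-1)$.

\medskip\noindent\textbf{Step 1: \Gro{\infty} fails.}
Choose $\mu\in(h',\sqrt{1+h'^2})$ and $M$ with $M(\mu-h')>\bar\eps$. Let
\[
X=\{0,1\},\qquad g_0=0,\qquad g_1=M(\mu+R).
\]
Then $\G_1=M\mu$ and $\SV_k(1)\le M^2\ell_1/(\ell_1-1)$. So, for small $\Delta$, every stop at the candidate $1$ is false.

The inequality $\mu+z<h'\sqrt{1-z^2}$ holds at $z=-(1+h'^2)^{-1/2}$, and hence on an open interval $J\subset(-1,1)$. If $R_j\in J$, then $\GAP^j(1)\le h'\sqrt{\SV^j(1)}$. Indeed, this follows from the definition of $J$ when $\hat x_j=0$, and both sides vanish when $\hat x_j=1$. By concavity of the square root, the procedure stops if $R_j\in J$ for every block.

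For large $\ell$ we have $\p{R_j\in J}\ge2^{-\ell}$. With independent points, this holds because each pattern of values of $R$ has probability $2^{-\ell}$. With LHS, condition on the first coordinates and on the unordered set of second coordinates. The signs of $u_2-\frac12$ are then uniform over at most $2^\ell$ arrangements. Each coordinate has $\lfloor\ell/2\rfloor$ or $\lceil\ell/2\rceil$ positive signs, so some arrangement has $R_j\ge1-2/\ell$ and some has $R_j\le-1+2/\ell$. A transposition changes $R_j$ by at most $4/\ell$. Thus some arrangement has $R_j\in J$.

Take $x_k=1$ for $k\le K$ and $x_k=0$ afterwards. This sequence is admissible, and its coverage probability is at most $\exp(-K2^{-m_K})$. Since $\liminf_Ka_K/\ln K=0$, the infimum of this bound over $K$ is zero for each small $\Delta$.

\medskip\noindent\textbf{Step 2: \Gro{\infty} holds, but \Gro{r} fails with $r<\infty$.}
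Let $A_K=\sum_{k\le K}a_k$. We first show that
\begin{equation}\label{eq:AK}
\limsup_{K\to\infty}A_K/a_K^r=\infty .
\end{equation}
Otherwise $A_K\le Ca_K^r$ for all $K$. Concavity then gives
\[
A_K^{1-1/r}-A_{K-1}^{1-1/r}\ge(1-1/r)a_KA_K^{-1/r}\ge c.
\]
Hence $Ca_K^r\ge A_K\ge(cK)^{r/(r-1)}$, which is \Gro{r}.

Choose $\mu\in(h',\sqrt2h')$ and $M$ with $M(\mu-h')>\bar\eps+2$. Choose $0<\gamma<\min\{\mu,1\}$ with
\begin{equation}\label{eq:gamma}
(\mu+\gamma)/2<h'\sqrt{(1-\gamma^2)/2}.
\end{equation}
Let $y_i=1+1/i$ and $X=\{0,1,y_1,y_2,\ldots\}$, and define
\[
g_0=0,\qquad g_1=M(\mu+R),\qquad g_{y_i}=g_1-t_i\one\{u_3\in E_i\}.
\]
The numbers $t_i\ge1$ are chosen below. The sets $E_i\subset(0,1)$ are disjoint, symmetric about $\frac12$, and of length $\omega_i=2^{-i}t_i^{-r}$. Disjointness makes the cost continuous in $x$, and $\sum_it_i^r\omega_i=1$ gives \Mom{r}. Also $X^*=\{0\}$ and $\G_{y_i}\ge M\mu-1>Mh'+\bar\eps+1$.

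Suppose the construction is complete for the indices below $i$. Call a block \emph{regular} if $|R_j|\le\gamma$ and $P^jg_{y_l}>0$ for all $l<i$. This involves finitely many bounded functions. By \eqref{eq:hoeff} and \Gro{\infty}, there is $\Delta_i<1/i$ such that, with $\Delta=\Delta_i$, all blocks of all iterations are regular with probability at least $1-1/i$. Using the sizes for this $\Delta_i$, set
\[
t_i=2M(\mu+1)m_K,\qquad S_i=\sum_{k\le K}m_k .
\]
Then $t_i\to\infty$ as $K\to\infty$, and $S_i\omega_i$ is at least $A_K/a_K^r$ times a positive factor independent of $K$. By \eqref{eq:AK} we can choose $K=K_i$ so that $S_i\omega_i\ge i$ and $S_l\omega_i\le2^{-i}$ for all $l<i$. This completes the construction.

Run the procedure with $\Delta=\Delta_i$, taking $x_k=y_i$ for $k\le K_i$ and $x_k=0$ afterwards. Say that a block \emph{hits} a set if one of its third coordinates lies in that set. A block misses $E_i$ with probability at most $e^{-\ell\omega_i}$. For LHS this holds because the third coordinates, listed by stratum, are independent, and their probabilities of lying in $E_i$ sum to $\ell\omega_i$. Thus, with probability at least $1-1/i-2^{-i}-e^{-i}$, the blocks of the first $K_i$ iterations are all regular, none hits $\bigcup_{l>i}E_l$, and at least one hits $E_i$.

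On this event, a block that misses $E_i$ has $\hat x_j=0$, so
\[
\GAP^j(y_i)\le M(\mu+\gamma),\qquad M^2(1-\gamma^2)\le\SV^j(y_i)\le M^2\ell_1/(\ell_1-1).
\]
A block that hits $E_i$ has $P^jg_{y_i}\le M(\mu+1)-t_i/\ell<0$. It therefore has $\hat x_j=y_i$ and $\GAP^j(y_i)=\SV^j(y_i)=0$. For large $i$, every stop up to iteration $K_i$ is consequently false. At an iteration with a hit, either $\GAP_k(y_i)=0$, or $b=2$ and exactly one block hits. In the second case the stopping inequality follows from \eqref{eq:gamma}. So a false stop occurs on the whole event. Letting $i\to\infty$ gives $\CP=0$.
\end{proof}

The proofs of (i) and (ii) use only the independence of the $k$th sample from $(x_1,\ldots,x_k)$. They remain valid when IID observations or AV pairs are appended to an earlier sample. Thus Theorem~\ref{thm:main} contains Theorems~1 and~2 of \citet{PSB20} and the LHS part of their Theorem~3. The AV part of the latter is stated with $\sup_x\E f(x,\tilde\xi)^2<\infty$, whereas \Mom{2} has the supremum inside the expectation. The coincidence of candidate and SAA solution used in Step~2 is a source of undercoverage identified by \citet{BM06}.

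\subsection{Asymptotic Validity with the Best Constant}

We now let the margin be $\delta\Delta$ for a fixed $\delta>0$, so that it has the order of the sampling error. Assume $PH^2<\infty$, which makes $\Z$ compact in $L^2$. Let $\Pi_iZ$ be the conditional expectation of $Z$ given $u_i$, and define
\[
\tau(Z)=\begin{cases}\sd(Z)&\text{for IID and AV},\\
\big\|Z-PZ-\sum_{i=1}^d(\Pi_iZ-PZ)\big\|&\text{for LHS}.\end{cases}
\]
In both cases $\tau(Z)$ is the norm of an orthogonal projection of $Z$, and $\tau(Z)\le\sd(Z)$. For LHS it measures the non-additive part of $Z$. Put
\[
\sigma_x=\min_{y\in X^*}\sd(g_y-g_x),\qquad
\tau_x=\min_{y\in X^*}\tau(g_y-g_x),\qquad
\kappa^*=\inf_{x\in X}\frac{\sigma_x+\delta}{\tau_x}.
\]
Since $\tau_x\le\sigma_x\le\|H\|$, we have $1<\kappa^*\le\infty$.

We need two published facts about LHS, both classical for independent points. For $Z\in L^2$,
\begin{equation}\label{eq:owen}
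\var(P^jZ)\le\sd(Z)^2/(\ell-1)
\end{equation}
\citep{O97}. For bounded $Z$, as $\ell\to\infty$,
\begin{equation}\label{eq:clt}
\ell\var(P^jZ)\to\tau(Z)^2,\qquad\sqrt\ell\,(P^j-P)Z\Rightarrow N(0,\tau(Z)^2)
\end{equation}
\citep{S87,O92}. When $\tau(Z)=0$, the second limit follows from the first.

To bring $\tau$ into the exponential bounds, we subtract the part of $Z$ that LHS integrates exactly. Let $\Pi_{i,\ell}Z$ be the conditional expectation of $Z$ given the stratum of $u_i$. Set
\[
\tilde Z=Z-PZ-\sum_{i=1}^d(\Pi_{i,\ell}Z-PZ)
\]
for LHS, and $\tilde Z=Z-PZ$ otherwise. Then $P\tilde Z=0$ and
\begin{equation}\label{eq:resid}
P^j\tilde Z=(P^j-P)Z\ \text{ w.p.1},\qquad
\lim_{\ell\to\infty}\sup_{Z\in\Z}\big|\|\tilde Z\|-\tau(Z)\big|=0 .
\end{equation}
The identity holds because each stratum contains one point. The limit holds because the contractions $\Pi_{i,\ell}$ converge strongly to $\Pi_i$ on $L^2$, and hence uniformly on the compact set $\Z$.

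Let $\Phi$ be the standard normal distribution function.

\begin{lem}\label{lem:gauss}
Fix $\eta>0$ and let $\psi(m,\lambda)=\sup_{Z\in\Z}\p{(P_m-P)Z\ge\lambda(\tau(Z)+\eta)}$.

\textup{(a)} Let $\ell\to\infty$, with either $b$ fixed or $\ell^2/m\to0$. Then $\limsup\psi(m,t/\sqrt m)\le1-\Phi(t)$ for each $t>0$.

\textup{(b)} Under \Mom{\infty}, there are $\ell_0$ and $\lambda_0>0$ such that $\psi(m,\lambda)\le e^{-m\lambda^2/2}$ whenever $\ell\ge\ell_0$ and $0<\lambda\le\lambda_0$.
\end{lem}

\begin{proof}
(a) For bounded $\phi$ we have $\sqrt m(P_m-P)\phi\Rightarrow N(0,\tau(\phi)^2)$. For fixed $b$ this follows from \eqref{eq:clt}. In the other case it follows from Lindeberg's theorem: the independent blocks contribute terms bounded by $2\|\phi\|_\infty\ell/\sqrt m\to0$, and the total variance tends to $\tau(\phi)^2$.

Let $0<\gamma\le\eta/4$. Choose finitely many bounded functions such that each $Z\in\Z$ has $\|Z-\phi\|\le\gamma$ for one of them, $\phi$. Then $\tau(\phi)\le\tau(Z)+\eta/4$. By \eqref{eq:owen} and Chebyshev's inequality,
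\[
\psi(m,t/\sqrt m)\le\max_\phi\p{\sqrt m(P_m-P)\phi\ge t(\tau(\phi)+\eta/4)}+\frac{8\gamma^2}{t^2\eta^2}.
\]
Take the upper limit, and then let $\gamma\downarrow0$.

(b) The function $\tilde Z$ is a signed sum of at most $2d$ conditional expectations of $Z$. Jensen's inequality gives $Pe^{\theta|\tilde Z|}\le Pe^{2d\theta H}$. By Taylor's theorem and \eqref{eq:resid}, for small $\theta\ge0$ and large $\ell$, uniformly on $\Z$,
\[
\ln Pe^{\theta\tilde Z}\le\tfrac12\theta^2(\tau(Z)+\eta/2)^2+C\theta^3 .
\]
Let $\chi=(\|H\|+\eta/2)/(\|H\|+\eta)<1$. Applying Lemma~\ref{lem:chernoff} to $\tilde Z$ with $\theta=\lambda/(\tau(Z)+\eta)$ yields
\[
\psi(m,\lambda)\le\exp\Big\{-\frac{m\lambda^2}{p_\ell}\Big(1-\frac{\chi^2}2-\frac{C\lambda}{\eta^3}\Big)\Big\}.
\]
The claim follows because $\chi<1$ and $p_\ell\to1$.
\end{proof}

The estimator $\SV$ is computed at the SAA solution, whereas $\sigma_x$ refers to an optimal solution. The next lemma connects the two without requiring fourth moments.

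\begin{lem}\label{lem:sv}
For each $\rho>0$ there are $L,\gamma,c,C>0$ such that
\[
\p{\sqrt{\SV^j(x)}<\sigma_x-\rho\text{ for some }x\in X}\le Ce^{-c\ell}+\p{(P^j-P)H_L\ge\gamma}.
\]
In particular, the left side tends to zero as $\ell\to\infty$.
\end{lem}

\begin{proof}
By compactness and continuity, there is $\gamma\in(0,\rho/3]$ such that $\G_x\le4\gamma$ implies $\min_{y\in X^*}\|g_x-g_y\|\le\rho/3$. Choose $L$ with $\|H_L\|\le\gamma$. By Lemma~\ref{lem:unif}, the following hold for all $Z\in\Z$ outside an event of probability at most $Ce^{-c\ell}$. The block mean of $[Z]_L$ is within $\gamma$ of $P[Z]_L$, and its block standard deviation, with divisor $\ell$, is within $\rho/3$ of $\sd([Z]_L)$.

Suppose also that $(P^j-P)H_L<\gamma$. Then $U^j\le4\gamma$ by \eqref{eq:clip}. Since $\GAP^j(\hat x_j)=0$, \eqref{eq:basic} gives $\G_{\hat x_j}\le4\gamma$. Projection onto $[-L,L]$ does not increase pairwise distances, so it does not increase a sample variance. Hence, for all $x$,
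\[
\sqrt{\SV^j(x)}\ge\sd([g_x-g_{\hat x_j}]_L)-\rho/3\ge\sd(g_x-g_{\hat x_j})-2\rho/3\ge\sigma_x-\rho .
\]
The last assertion follows from \eqref{eq:owen} and Chebyshev's inequality.
\end{proof}

\begin{thm}\label{thm:const}
Fix $h',\eps',\delta>0$ and $2\le r\le\infty$, and let $\eps=\eps'+\delta\Delta$. Consider SRP or A2RP with IID, AV or LHS. Suppose \Gro{r} and \eqref{eq:size} hold.
\begin{enumerate}
\item[(i)] For every problem satisfying \Mom{r} and every $0<\kappa<\kappa^*$, in particular for $\kappa=1$,
\begin{equation}\label{eq:cov}
\CP\ge\prod_{k=1}^\infty\Phi(\kappa\sqrt{a_k}).
\end{equation}
\item[(ii)] Let $\varrho=1$ for IID and AV, and let $\varrho\in(0,1]$ be arbitrary for LHS. With minimal sizes, the infimum of $\CP$ over the problems satisfying \Mom{r} and $\tau_x\le\varrho\sigma_x$ for all $x$ equals $\prod_k\Phi(\sqrt{a_k}/\varrho)$. The infimum over bounded costs is the same.
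\end{enumerate}
\end{thm}

\begin{proof}
(i) Finite stopping follows from Theorem~\ref{thm:main}(i). We may assume that the product is positive, so that $\sum_k(1-\Phi(\kappa\sqrt{a_k}))<\infty$. Fix $\kappa_1\in(\kappa,\kappa^*)$. Since $e^{-\kappa_1^2a/2}=o(1-\Phi(\kappa\sqrt a))$ as $a\to\infty$,
\begin{equation}\label{eq:sum}
\sum_ke^{-\kappa_1^2a_k/2}<\infty .
\end{equation}

\noindent\textbf{Step 1: reduction to three limits.}
For all $x$ we have $\sigma_x+\delta-\kappa_1\tau_x\ge(1-\kappa_1/\kappa^*)\delta>0$. So there are $\rho,\eta>0$ with $\sigma_x-\rho+\delta\ge\kappa_1(\tau_x+\eta)$ for all $x$. Define
\begin{align*}
B&=\big\{\sqrt{\SV_k(x)}<\sigma_x-\rho\text{ for some }k\text{ and }x\big\},\\
W_k(x)&=\big\{\G_x-\GAP_k(x)\ge\kappa_1\Delta(\tau_x+\eta)\big\},\qquad q_k=\sup_x\mathbb P(W_k(x)).
\end{align*}
By \eqref{eq:false}, a false stop implies $B$ or some $W_k(x_k)$. Given $x_1,\ldots,x_k$ and the earlier samples, $W_k(x_k)$ has probability at most $q_k$. For every admissible sequence and every $K$, the coverage probability is therefore at least
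\[
\prod_{k\le K}(1-q_k)-\sum_{k>K}q_k-\mathbb P(B).
\]
It suffices to prove
\begin{equation}\label{eq:three}
\lim_{\Delta\downarrow0}\mathbb P(B)=0,\qquad
\limsup_{\Delta\downarrow0}q_k\le1-\Phi(\kappa\sqrt{a_k}),\qquad
\lim_{K\to\infty}\limsup_{\Delta\downarrow0}\sum_{k>K}q_k=0 .
\end{equation}

\noindent\textbf{Step 2: proof of the limits.}
For the first, sum the bound of Lemma~\ref{lem:sv} over all blocks and iterations. Since $\ell_k\ge(a_k/2)/\Delta^2$, the exponential terms have sum $o(1)$ by \Gro{r}. The other terms have sum $o(1)$ by Lemma~\ref{lem:tails}(b), applied to single blocks.

By \eqref{eq:basic}, with $y\in X^*$ attaining $\tau_x$, we have $q_k\le\psi(m_k,\kappa_1\Delta)$. Since $\Delta\ge\sqrt{a_k/m_k}$, the second limit follows from Lemma~\ref{lem:gauss}(a).

If $r=\infty$, Lemma~\ref{lem:gauss}(b) gives $q_k\le e^{-\kappa_1^2a_k/2}$ for all $k$ once $\Delta$ is small. The third limit then follows from \eqref{eq:sum}. If $r<\infty$, Lemma~\ref{lem:tails}(a) with $s=2$, $N=r$ and $t=\kappa_1\eta\Delta$ gives
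\[
q_k\le m_kP(H>c\Delta m_k)+Ca_k^{-r}.
\]
By \eqref{eq:count}, the first terms sum to at most $C\Delta^{r-2}P[H^r\one\{H>ca_1/\Delta\}]=o(1)$. The second terms are summable by \Gro{r}.

\medskip
(ii) If $\tau_x\le\varrho\sigma_x$ for all $x$, then $\kappa^*>1/\varrho$. Part (i) thus bounds the infimum from below. For the opposite inequality, choose $\beta$ with $4\beta(1-\beta)=\varrho^2$, and let $R'(u)=\sgn(u_1-\frac12)\sgn(u_2-\beta)$. When $\varrho=1$, this is the function \eqref{eq:R}. We have $PR'=0$, $\Pi_1R'=(1-2\beta)\sgn(u_1-\frac12)$ and $\Pi_2R'=0$. Hence $\sd(R')=1$ and $\tau(R')=\varrho$. For $M>0$ let
\[
X=\{0\}\cup[h'M,\,h'M+\eps'+1],\qquad g_0=0,\qquad g_x=x+MR'\quad(x\ne0).
\]
Then $\G_x=x$ and $\tau_x=\varrho\sigma_x$. Use the candidate $x=hM(1+2/\ell_1)+\eps$ for the first $K$ iterations, and $0$ afterwards. This $x$ is feasible for small $\Delta$. Every stop at $x$ is false, because $\SV_k(x)\le M^2(1+2/\ell_1)$.

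Fix $k\le K$. By \eqref{eq:clt}, $P^jR'=O_{\mathbb P}(\Delta)$. With probability tending to one, every block has $\hat x_j=0$, and then
\[
\GAP_k(x)=x+MP_{m_k}R',\qquad\sqrt{\SV_k(x)}=M+O_{\mathbb P}(\Delta^2).
\]
The stopping inequality becomes $P_{m_k}R'\le-(1+\delta/M)\Delta+O_{\mathbb P}(\Delta^2)$. Since $m_k\Delta^2\to a_k$, \eqref{eq:clt} and the independence of the samples give
\[
\CP\le\prod_{k\le K}\Phi\big((1+\delta/M)\sqrt{a_k}/\varrho\big).
\]
Let $M\to\infty$, and then $K\to\infty$.
\end{proof}

The examples for Theorem~\ref{thm:main}(iii) also apply to the present margin. So, for $r\ge2$, $0<\alpha<1$ and minimal sizes, $\CP\ge1-\alpha$ holds for every problem satisfying \Mom{r} \emph{if and only if}
\begin{equation}\label{eq:iff}
\text{\Gro{r} holds}\qquad\text{and}\qquad\prod_{k}\Phi(\sqrt{a_k})\ge1-\alpha .
\end{equation}

\subsection{Logarithmic Sample Sizes under a Second Moment}

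Polynomial growth is needed in Theorem~\ref{thm:main} because one extreme observation can drive the gap estimate of a large block to zero. It cannot make that estimate negative. If there are many blocks, the effect of the observation on their average is therefore small. Averaging more than two replications is an established device \citep{MMW99,BM06}. The next theorem shows that it removes the need for polynomial growth, with no loss in the constant.

\begin{thm}\label{thm:many}
Fix $h',\eps',\delta>0$ and let $\eps=\eps'+\delta\Delta$. Suppose \Mom{2} and \eqref{eq:size} hold and $a_k\to\infty$. Let iteration $k$ use $b_k=m_k/\ell$ IID, AV or LHS blocks of a common size $\ell=\ell(h)$, where $\ell\to\infty$ and $\ell\Delta\to0$. Then
\begin{enumerate}
\item[(i)] for all sufficiently small $\Delta$, $\p{T<\infty}=1$ for every admissible sequence;
\item[(ii)] the bound \eqref{eq:cov} holds for every $0<\kappa<\kappa^*$.
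\end{enumerate}
\end{thm}

\begin{proof}
(i) For small $\Delta$, Lemma~\ref{lem:unif} gives $\E U^j<\eps'/2$. The variable $U_k$ is an average of $b_k$ independent copies of $U^j$, and $b_k\to\infty$. The claim follows from \eqref{eq:stop} and the law of large numbers.

(ii) The bound \eqref{eq:sum} and Step~1 of the preceding proof are unchanged, so we verify \eqref{eq:three}. The second limit follows from Lemma~\ref{lem:gauss}(a), since $\ell^2/m_k\le\ell^2\Delta^2/a_1\to0$.

For the first, choose $\rho_1\in(0,1)$ with $\rho_1(1+\|H\|)\le\rho$. Call a block bad if $\sqrt{\SV^j(x)}<\sigma_x-\rho_1$ for some $x$. By Lemma~\ref{lem:sv}, this has probability at most $\rho_1/2$ for small $\Delta$. If at most a fraction $\rho_1$ of the blocks of iteration $k$ are bad, then for all $x$
\[
\sqrt{\SV_k(x)}\ge(1-\rho_1)(\sigma_x-\rho_1)\ge\sigma_x-\rho .
\]
Hoeffding's inequality for the independent blocks gives
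\[
\mathbb P(B)\le\sum_k\exp\{-\rho_1^2a_k/(2\ell\Delta^2)\}.
\]
This tends to zero by \eqref{eq:sum} and dominated convergence.

For the third, fix $x$ and let $Z=g_y-g_x$, where $y\in X^*$ attains $\tau_x$. By \eqref{eq:basic} and $\GAP^j(x)\ge0$,
\[
\G_x-\GAP^j(x)\le V_j:=\min\{(P^j-P)Z,\ \G_x\}.
\]
The $V_j$ are independent, with $V_j\le PH$ and $\E V_j\le0$. Because $\G_x\ge0$, we also have $|V_j|\le|(P^j-P)Z|$. By \eqref{eq:owen} and \eqref{eq:resid}, for large $\ell$ and all $x$,
\[
\E V_j^2\le\|\tilde Z\|^2/(\ell-1)\le(\tau_x+\eta/2)^2/\ell .
\]
Bernstein's inequality for independent variables $V_j\le D$ states that, for $z>0$,
\[
\p{\textstyle\sum_j(V_j-\E V_j)\ge z}\le\exp\Big\{-\frac{z^2}{2\sum_j\E V_j^2+2Dz/3}\Big\}
\]
\citep[Sections 2.7--2.8]{BLM13}. Taking $z=b_kt$ with $t=\kappa_1\Delta(\tau_x+\eta)$, we obtain
\[
\mathbb P(W_k(x))\le\exp\Big\{-\frac{m_kt^2}{2(\tau_x+\eta/2)^2+2\ell t\,PH/3}\Big\}.
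\]
Since $\ell t\to0$ uniformly in $x$, the denominator is at most $2(\tau_x+\eta)^2$ for small $\Delta$. Thus $q_k\le e^{-\kappa_1^2a_k/2}$ for all $k$, and \eqref{eq:sum} completes the proof.
\end{proof}

Step~1 in the proof of Theorem~\ref{thm:main}(iii) works for any number of blocks. Growth of order $\ln k$ is therefore necessary for this variant as well.

\subsection{Asymptotic Validity without a Growth Rate}

The lower bounds concern new samples at every iteration and a guarantee that is uniform over the candidates. With a fixed margin, giving up either feature removes the need for a rate.

\begin{thm}\label{thm:none}
Fix $h'>0$ and $\eps>\eps'>0$, and assume only \ASP. Consider SRP or A2RP with IID, AV or LHS. In place of \eqref{eq:size}, suppose that $m_k\uparrow\infty$ for each $h$, and that $m_1\to\infty$ as $h\downarrow h'$. Assume one of the following.
\begin{enumerate}
\item[(a)] Each iteration either keeps the previous sample or replaces it by one at least twice as large. The candidates satisfy \textup{(A1)} and may depend on $h$ and on the samples.
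\item[(b)] The candidates are admissible, and the law of $(x_k)$ does not depend on $h$.
\end{enumerate}
Then $\p{T<\infty}=1$, and the probability of a false stop tends to zero as $h\downarrow h'$.
\end{thm}

\begin{proof}
By \eqref{eq:basic} and \eqref{eq:false}, a false stop at iteration $k$ requires $U_k>\eps-\eps'$.

(a) Fix $\gamma>0$ and choose $L$ with $PH_L\le\gamma$. Truncate $H_L$ at level $\ell$, and apply \eqref{eq:owen} and Chebyshev's inequality. Together with \eqref{eq:clip} and Lemma~\ref{lem:unif}, this gives
\begin{align*}
\p{U^j>4\gamma}&\le Ce^{-c\ell}+\ell P(H_L>\ell)+\frac{2P[H_L^2\one\{H_L\le\ell\}]}{\ell\gamma^2}\\
&\le Ce^{-c\ell}+C\,P\min\{\ell,H_L^2/\ell\}.
\end{align*}
The distinct block sizes at least double, so the sum of $\min\{\ell,z^2/\ell\}$ over them is at most $\min\{4z,2z^2/\ell_1\}$ for $z\ge0$. The sum of the probabilities over the distinct blocks is therefore finite. By dominated convergence it tends to zero as $\ell_1\to\infty$. Taking $4\gamma=\eps-\eps'$ proves the claim about false stops. Since $\gamma$ was arbitrary, the Borel--Cantelli lemma gives $U_k\to0$ w.p.1. Finite stopping then follows from (A1) and \eqref{eq:basic}.

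(b) Finite stopping follows from \eqref{eq:stop}. With $\nu_1$ as defined there, a false stop has probability at most
\[
\p{\nu_1>K}+\sum_{k\le K}\p{U_k>\min\{\eps-\eps',\eps'/2\}}.
\]
The first term does not depend on $h$. Let $h\downarrow h'$, using Lemma~\ref{lem:unif}, and then let $K\to\infty$.
\end{proof}

\section{Further Analysis and Recommendations}\label{sec:rec}

Criterion \eqref{eq:iff} locates the boundary between valid and invalid schedules. For $a_0>0$ and $\beta\ge0$, consider
\begin{equation}\label{eq:sched}
a_k=a_0+2\ln k+\beta\ln\ln(k+2).
\end{equation}
Then $1-\Phi(\sqrt{a_k})$ has order $k^{-1}(\ln k)^{-(1+\beta)/2}$. If $\beta>1$, a large enough $a_0$, depending only on $\alpha$ and $\beta$, gives level $1-\alpha$ under \Mom{\infty}. If $\beta\le1$, the infimum of $\CP$ over bounded problems is zero for every $a_0$. Reaching the coefficient $2$ for LHS is the point at which the limit $p_\ell\to1$ is needed. Theorem~\ref{thm:main} uses only $p_\ell\le2$.

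If a bound $\tau_x\le\varrho\sigma_x$ is available, LHS may use the schedule $\varrho^2a_k$ in place of $a_k$ with the same guarantee. For additive costs $\kappa^*=\infty$, and every schedule satisfying \Gro{r} gives $\CP=1$ under \Mom{r}, $r\ge2$, even with the shrinking margin. If only a second moment can be assumed, Theorem~\ref{thm:many} permits \eqref{eq:sched} with blocks of size about $\Delta^{-1/2}$.

For costs bounded by a known constant $L$, \eqref{eq:hoeff} and \eqref{eq:union} also give a guarantee with no limit. For every $h>h'$ and in every dimension, the coverage probability of SRP and A2RP is at least $1-\alpha$ provided that
\[
m_k\ge\frac{16L^2}{(\eps-\eps')^2}\ln\frac{k(k+1)}{\alpha}.
\]
This is of practical use only when the margin is not very small relative to $L$.

\section{Conclusions and Future Work}\label{sec:con}

The order of growth that sequential sampling needs in the worst case is determined by the tails of the cost, and it is the same for IID, AV and LHS. Monotonicity and boundedness are not needed for LHS. Additivity affects the constant, through the non-additive share of the variance.

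Apart from the last bound of Section~\ref{sec:rec}, the coverage guarantees are asymptotic for each fixed problem, and we have not tested the new schedules numerically. Two questions remain. One is how to estimate $\varrho$ during a run, so that the LHS saving can be obtained without prior knowledge. The other is whether the restriction $\ell\Delta\to0$ in Theorem~\ref{thm:many} can be relaxed. This matters in practice, because smaller blocks increase the bias of the gap estimator and can delay stopping.

\end{document}
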